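# Model-checking positive equality-free logic on a fixed semilinear structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the model-checking problem for positive equality-free logic on every semilinear template of finite signature, that is, every structure whose domain and relations are Boolean combinations of real linear inequalities, in any dimension. The problem is in Logspace, or NP-hard and in NP/poly, or co-NP-hard and in co-NP/poly, or Pspace-hard. The cases are separated by the criterion of Bodirsky, Kozik, Madelaine, Martin and Wrona, which asks whether $\wedge$ and $\vee$ *break* on the template. With rational coefficients, the two middle cases lie in $\Pi_2^{\mathrm P}$ and $\Sigma_2^{\mathrm P}$, respectively. For first-order reducts of $(\mathbb Q;+,<)$ and of $(\mathbb Q;<,x\mapsto x+1)$ they are NP-complete and co-NP-complete.

The classification is sharp in two ways. Unless NE = co-NE, the advice cannot be removed, even for first-order reducts of $(\mathbb Q;+,<,1)$. For these reducts the criterion is also undecidable. Moreover, every o-minimal expansion of $(\mathbb R;+,<)$ that is not semilinear defines a template, of higher dimension, on which $\vee$ does not break and whose problem is nevertheless Pspace-hard.

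## 1 Introduction

Fix a relational structure $\mathcal B$, the template. The problem $\mathrm{MC}(\mathcal B)$ asks whether a given sentence, built from the relations of $\mathcal B$ with $\forall,\exists,\wedge,\vee$, is true on $\mathcal B$. Forbidding $\vee$ gives the quantified constraint satisfaction problem (QCSP), and forbidding $\forall$ as well gives the CSP. For finite $\mathcal B$, Madelaine and Martin [16] proved that $\mathrm{MC}(\mathcal B)$ is in Logspace, NP-complete, co-NP-complete or Pspace-complete.

Bodirsky, Kozik, Madelaine, Martin and Wrona [3] recast this tetrachotomy in terms that make sense on any structure. Building on [2], they say that a connective *breaks* if some quantifier prefix fails to distribute over it. A broken $\wedge$ gives NP-hardness, a broken $\vee$ gives co-NP-hardness, and the two together give Pspace-hardness. If neither breaks, the problem is in Logspace. What remains is to find an NP algorithm when $\vee$ does not break. They do this for equality languages, temporal languages and first-order expansions of the Random Graph, each time by naming an optimal strategy for the universal player. All of these templates are $\omega$-categorical.

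Templates that can do arithmetic are not $\omega$-categorical. The basic class here is that of the *semilinear* templates, which are defined by linear inequalities; see the survey [4]. Their existential positive problems are classified by [2], and the CSP is classified for the semilinear languages that contain addition [9]. With unbounded alternation, the first-order theory of real addition is complete for alternating exponential time with linearly many alternations [1]. So even a Pspace upper bound is not available in general.

In this paper we classify $\mathrm{MC}(\mathcal B)$ for all semilinear templates of finite signature (Theorem 12). If $\vee$ does not break, the problem falls to NP/poly, and also to $\Pi^{\mathrm P}_2$ when the coefficients are rational. Hence, under non-uniform reductions, every such problem is in Logspace, NP-complete, co-NP-complete or Pspace-hard. In the rational case we also obtain a uniform gap between the second level of the polynomial hierarchy and Pspace. Zhuk [22] has proved a gap of similar shape for finite-domain QCSPs by different means.

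We do not name the optimal strategy. We show that, on any structure on which $\vee$ does not break, the universal player may be replaced by an ultrafilter. On a semilinear template this ultrafilter yields a single sequence of moves, in a non-archimedean vector space, that refutes all false sentences with a given prefix. The opponent is confined to linear combinations of the moves she has seen. This is reminiscent of Merzlyakov's formal solutions to positive sentences over free groups [18]. We then shrink the sequence to polynomial size, as Frank and Tardos [7] and Koiran [10, 11] shrink real constants, and use it as advice.

For rational templates on the line that are invariant under translations, or under positive scalings, no advice is needed (Theorem 14). These include the temporal languages, all first-order reducts of $(\mathbb Q;+,<)$, and the languages of difference logic. In general, however, advice is needed unless NE = co-NE (Theorem 17). The same construction shows that the meta-problem raised in [3], of deciding whether $\vee$ breaks, is undecidable for rational semilinear languages.

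Finally, we show that linearity is the exact boundary among o-minimal expansions of $(\mathbb R;+,<)$, unless Pspace $\subseteq$ NP/poly (Theorem 20). On a product of projective spaces with Zariski-closed relations, $\vee$ cannot break. But there a generic move can stand in for the verifier's coin tosses in the proof that IP = Pspace [21].

Section 2 fixes notation and Section 3 recalls the general consequences of breaking. Section 4 proves the classification. Section 5 deals with advice, Section 6 with non-linear templates, and Section 7 contains some final remarks.

## 2 Preliminaries

All templates have a non-empty domain and a finite relational signature. *Positive* always means positive equality-free. We write $P_n$ for the prefix $\forall x_1\exists y_1\dots\forall x_n\exists y_n$, and $\theta$ always denotes a quantifier-free positive formula. Using dummy quantifiers, an input of length at most $n$ can be rewritten in logarithmic space as $P_n\theta$. We view a prenex sentence as a game between Universal (he) and Existential (she).

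### 2.1 Semilinear templates

A subset of $\mathbb R^k$ is *semilinear* if it is a finite Boolean combination of sets $\{x: a_0+\sum_i a_ix_i>0\}$ with real $a_i$. It is *rational* if the $a_i$ can be chosen rational. A *semilinear template* has a semilinear domain $D\subseteq\mathbb R^d$ and semilinear relations. It is a *semilinear language* if $D=\mathbb R$.

A *first-order reduct* of a structure has the same domain, and relations that are first-order definable in that structure. A rational template has the same first-order theory as its restriction to rational points. So the rational semilinear languages give the same problems as the first-order reducts of $(\mathbb Q;+,<,1)$.

By a *space* we mean an ordered real vector space with a distinguished positive element $\mathbf 1$. The inequalities that define $\mathcal B$, with $a_0$ read as $a_0\mathbf 1$, define in every space $V$ a structure $\mathcal B(V)$ with domain $D(V)\subseteq V^d$. Fourier–Motzkin elimination removes quantifiers uniformly in all spaces. Therefore, if $V$ is a subspace of $W$ containing $\mathbf 1$, then $\mathcal B(V)$ is an elementary substructure of $\mathcal B(W)$. In particular, all the $\mathcal B(V)$ satisfy the same sentences as $\mathcal B$.

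Write $v\ll w$ if $|v|<r|w|$ for all reals $r>0$. Two non-zero vectors have the *same magnitude* if neither is $\ll$ the other. In that case $v-rw\ll w$ for some real $r\neq0$: for $w>0$, take $r=\sup\{s: sw\le v\}$. A set of positive vectors is *separated* if no two have the same magnitude. A separated set is linearly independent, and a linear combination of its members has the sign of its leading non-zero coefficient.

### 2.2 Breaking and duality

Following [3], $\wedge$ *breaks* on $\mathcal B$ if there are a prefix $Q$ and positive formulas $\phi_1,\phi_2$ such that the sentences $Q\phi_1$ and $Q\phi_2$ are true while $Q(\phi_1\wedge\phi_2)$ is false. Similarly, $\vee$ *breaks* if, for some $Q,\psi_1,\psi_2$, the sentences $Q\psi_1$ and $Q\psi_2$ are false while $Q(\psi_1\vee\psi_2)$ is true.

By renaming bound variables apart and appending their quantifiers to $Q$, we may take the two formulas to be quantifier-free. We may also take $Q$ to be some $P_n$. If $\vee$ does not break, then by induction the truth of $Q(\theta_1\vee\dots\vee\theta_k)$ implies that of some $Q\theta_j$.

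Let $\overline{\mathcal B}$ be $\mathcal B$ with each relation complemented. Let $\overline\phi$ be $\phi$ with $\forall,\wedge$ exchanged for $\exists,\vee$. De Morgan's laws give the following.

**Lemma 1** (duality [16]). *A sentence $\phi$ is true on $\mathcal B$ iff $\overline\phi$ is false on $\overline{\mathcal B}$. Hence $\wedge$ breaks on $\mathcal B$ iff $\vee$ breaks on $\overline{\mathcal B}$.*

## 3 Hardness

Both lemmas in this section are from [3] and hold for all templates. We include short proofs.

**Lemma 2.** *If $\wedge$ breaks on $\mathcal B$, then $\mathrm{MC}(\mathcal B)$ is NP-hard. If $\vee$ breaks, it is co-NP-hard. If both break, it is Pspace-hard.*

*Proof.* Let $Q(\phi_1\wedge\phi_2)$ and $Q'(\psi_1\vee\psi_2)$ witness the breaks. Take a prenex quantified Boolean formula with negations only on variables. Replace each $\exists p$ by a fresh copy of $Q$, and the literals $p,\neg p$ by the corresponding copies of $\phi_1,\phi_2$. Replace each $\forall p$ by a fresh copy of $Q'$, and $p,\neg p$ by copies of $\psi_1,\psi_2$.

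Suppose the Boolean formula is true. On a copy of $Q$, Existential makes true the $\phi_j$ that her Boolean strategy prescribes. On a copy of $Q'$ she makes $\psi_1\vee\psi_2$ true, and reads off a value of $p$ from a true disjunct. Every true literal has then been replaced by a true formula, so she wins. If the Boolean formula is false, Universal dually ensures that every false literal is replaced by a false formula.

Formulas with only one kind of quantifier give the first two claims. ∎

**Lemma 3.** *If neither $\wedge$ nor $\vee$ breaks on $\mathcal B$, then $\mathrm{MC}(\mathcal B)$ is in Logspace.*

*Proof.* The prefix of a prenex input distributes over both connectives, so it can be moved onto the atoms. Up to dummy quantifiers and renaming, there are finitely many quantified atoms. Look up their values in a table and evaluate the resulting Boolean formula, which takes logarithmic space [6]. ∎

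## 4 The semilinear case

### 4.1 Ultrafilters

In this subsection $\mathcal B$ is an arbitrary template with domain $D$. A *strategy* for $P_n$ is a tuple $f$ of functions $f_i:D^i\to D$. Put
$$\mathrm{Win}(\theta,f)=\{x\in D^n:\ \mathcal B\models\theta(x_1,f_1(x_1),\dots,x_n,f_n(x_1,\dots,x_n))\}.$$
So $P_n\theta$ is true iff $\mathrm{Win}(\theta,f)=D^n$ for some $f$.

**Lemma 4.** *Suppose that $\vee$ does not break on $\mathcal B$. For every $n$ there is an ultrafilter $\mathcal U$ on $D^n$ such that, for all $\theta$ and $f$, if $\mathrm{Win}(\theta,f)\in\mathcal U$ then $P_n\theta$ is true.*

*Proof.* Consider the sets $\mathrm{Win}(\theta,f)$ for which $P_n\theta$ is false. It is enough to show that finitely many of them never cover $D^n$, since their complements then extend to an ultrafilter.

Take such pairs $(\theta^1,f^1),\dots,(\theta^k,f^k)$. We let Existential play all $k$ strategies at once, using the prefix
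$$Q=\forall x_1\,\exists y_1^1\dots\exists y_1^k\ \dots\ \forall x_n\,\exists y_n^1\dots\exists y_n^k .$$
Each $Q\,\theta^j(x,y^j)$ is $P_n\theta^j$ with dummy quantifiers, so it is false. As $\vee$ does not break, $Q\bigvee_j\theta^j(x,y^j)$ is false too. So the strategy $y_i^j=f_i^j(x_1,\dots,x_i)$ loses against some $x\in D^n$. This $x$ lies in none of the $k$ sets. ∎

### 4.2 Frames

For the rest of Section 4, $\mathcal B$ is a fixed semilinear template with domain $D\subseteq\mathbb R^d$.

A *frame* of length $n$ is a chain of spaces $V_1\subseteq\dots\subseteq V_n$ with the same $\mathbf 1$, together with points $u_i\in D(V_i)$. It *accepts* $\theta$ if there are $y_i\in D(V_i)$ such that
$$\mathcal B(V_n)\models\theta(u_1,y_1,\dots,u_n,y_n).$$
Thus all of Universal's moves are announced in advance, and the chain limits the use that Existential can make of them.

**Lemma 5.** *If $P_n\theta$ is true on $\mathcal B$, then every frame of length $n$ accepts $\theta$.*

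*Proof.* Let $\chi_i$ be the formula that remains after the first $2i$ quantifiers are deleted. The sentence $\chi_0$ holds in $\mathcal B(V_n)$. Suppose $\chi_{i-1}$ holds there at $u_1,y_1,\dots,u_{i-1},y_{i-1}$, with each $y_j\in D(V_j)$. Then $\exists y_i\,\chi_i$ holds at these points together with $u_i$. All these parameters lie in the elementary substructure $\mathcal B(V_i)$, so a witness $y_i$ can be chosen in $D(V_i)$. ∎

A frame is *exact* if it accepts only those $\theta$ for which $P_n\theta$ is true.

**Lemma 6.** *The connective $\vee$ does not break on $\mathcal B$ iff there are exact frames of all lengths. In that case they can be chosen so that $V_i$ is spanned by $\mathbf 1$ and the components of $u_1,\dots,u_i$.*

*Proof.* (Backwards.) If $P_n(\theta_1\vee\theta_2)$ is true, then an exact frame accepts $\theta_1\vee\theta_2$ by Lemma 5. So it accepts some $\theta_j$, and $P_n\theta_j$ is true.

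(Forwards.) Take $\mathcal U$ from Lemma 4. Let $A_i$ be the vector space of real affine functions of $(x_1,\dots,x_n)\in(\mathbb R^d)^n$ that depend only on $x_1,\dots,x_i$. For $g\in A_n$, exactly one of the three subsets of $D^n$ on which $g$ is positive, zero or negative belongs to $\mathcal U$. Call this the sign of $g$.

The functions of sign zero form a subspace. The quotient $V_n$ of $A_n$ by this subspace is ordered by sign, and we let $\mathbf 1$ be the class of the constant function 1. Since $\mathcal U$ is an ultrafilter, we have:

(∗) A Boolean combination of linear inequalities holds in $V_n$ at the classes of $g_1,\dots,g_k$ iff the set of $x\in D^n$ for which it holds at $g_1(x),\dots,g_k(x)$ belongs to $\mathcal U$.

Let $V_i$ be the image of $A_i$, and let $u_i\in V_i^d$ be the class of the projection $x\mapsto x_i$. By (∗), $u_i\in D(V_i)$. So this is a frame, and it has the stated spanning property.

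Suppose that it accepts $\theta$, with $y_i$ the class of $g_i\in A_i^d$. Let $f_i(x_1,\dots,x_i)$ be $g_i(x)$ if that lies in $D$, and a fixed point of $D$ otherwise. Consider the set of $x$ for which every $g_i(x)$ lies in $D$ and $\theta(x_1,g_1(x),\dots,x_n,g_n(x))$ holds. By (∗) it belongs to $\mathcal U$, and it is contained in $\mathrm{Win}(\theta,f)$. By Lemma 4, $P_n\theta$ is true. ∎

**Example 7.** Let $\mathcal B$ be a semilinear language in which each relation is either bounded or an affine subspace. Take $\mathbf 1\ll u_1\ll\dots\ll u_n$, and let $V_i$ be spanned by $\mathbf 1,u_1,\dots,u_i$. For any reals $b_i$, the linear map with $\mathbf 1\mapsto1$ and $u_i\mapsto b_i$ is a homomorphism from $\mathcal B(V_n)$ to $\mathcal B$. The image of $y_i\in V_i$ depends only on $b_1,\dots,b_i$. So the frame is exact, and $\vee$ does not break.

Call a frame *lexicographic* if $V_n=\mathbb R^m$ with the lexicographic order, $m\le dn+1$, the vector $\mathbf 1$ is a unit vector, and each $V_i$ is spanned by unit vectors. The next lemma is a form of Hahn's embedding theorem that respects the chain.

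**Lemma 8.** *Every frame with $\dim V_n\le dn+1$ is isomorphic to a lexicographic frame.*

*Proof.* Let $S$ be a finite separated set and let $v$ lie outside its span. If $v$ has the same magnitude as some $w\in S$, replace $v$ by $v-rw\ll w$. The magnitude strictly decreases, so this happens at most $|S|$ times. The resulting vector $v'$ is non-zero. The set $S\cup\{|v'|\}$ is separated and has the same span as $S\cup\{v\}$.

Start from $\{\mathbf 1\}$ and apply this step to the vectors of a basis of $V_1$, then of $V_2$, and so on. We obtain a separated basis of $V_n$ that contains a basis of every $V_i$. List it by decreasing magnitude. ∎

### 4.3 Small frames

A lexicographic frame is still described by real numbers, namely the coordinates of the $u_i$. We now replace them by numbers with short descriptions.

After clearing denominators, every coefficient in the definition of $\mathcal B$ is an integer or one of finitely many irrationals $\kappa=(\kappa_1,\dots,\kappa_k)$. For rational templates $k=0$. A *small number* is the value at $\kappa$ of an integer polynomial whose degree and coefficient bit-lengths are polynomially bounded in $n$. The bounds depend only on $\mathcal B$, and may grow from one step of the argument to the next. As $k$ is fixed, small numbers have descriptions of polynomial length.

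The determinant of a matrix of polynomial order with small entries is small. A *small vector* has polynomially many entries, which are quotients of small numbers with a common denominator.

We need two standard facts from linear programming [20]. A *system* is a finite set of weak and strict linear inequalities over $\mathbb R$, where an equation counts as two weak inequalities.

**Lemma 9.**

1. *A solvable system with small coefficients in polynomially many unknowns has a small solution, whatever the number of inequalities.*
2. *Fix a matrix $A$, and fix which of its rows are strict. Whether the system with rows $A_jy\ge b_j$ or $A_jy>b_j$ is solvable depends only on the signs of the numbers $\lambda^{\mathsf T}b$, where $\lambda$ ranges over the vectors whose entries are $0$, $\pm1$ or $\pm$ minors of $A$.*

*Proof.* (1) Homogenise with a new unknown $t>0$. By scaling, each condition "$>0$" may be replaced by "$\ge1$". A minimal face of the resulting non-empty polyhedron is the solution set of linearly independent equations, obtained by making some of the constraints tight. Cramer's rule gives a small point on this face. Divide it by $t$.

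(2) By Motzkin's transposition theorem, the system is unsolvable iff there is $\lambda\ge0$ with $\lambda^{\mathsf T}A=0$ such that either $\lambda^{\mathsf T}b>0$, or $\lambda^{\mathsf T}b=0$ and $\lambda_j>0$ for some strict row $j$. Write such a $\lambda$ as a sum of non-zero vectors on extreme rays of the cone $\{\lambda\ge0:\lambda^{\mathsf T}A=0\}$. One of the summands has the same property. By Cramer's rule, each extreme ray has a generator of the stated form. ∎

**Lemma 10.** *If $\vee$ does not break on $\mathcal B$, then for every $n$ there is an exact lexicographic frame of length $n$ whose coordinates form a small vector. Furthermore, if any lexicographic frame with small coordinates accepts $\theta$, then it does so with a small witness $y$.*

*Proof.* Lemmas 6 and 8 give an exact lexicographic frame. Keep its spaces $V_i$ and its $\mathbf 1$ fixed. Let $u$ list the real coordinates of the points $u_i\in V_i^d$, and let $y$ list those of variable points $y_i\in V_i^d$. Each list has at most $dnm$ entries.

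There are polynomially many atoms in the variables of $P_n$. The truth of each in $\mathcal B(V_n)$ is determined by the signs of boundedly many vectors of $\mathbb R^m$, and hence by the signs of their coordinates. The same goes for each condition $u_i\in D(V_n)$ or $y_i\in D(V_n)$. All these coordinates are affine forms in $(u,y)$ with small coefficients. Let $\Lambda$ be the set of these polynomially many forms.

Call a sign pattern $s:\Lambda\to\{-,0,+\}$ *available* at $u$ if $(u,y)$ has pattern $s$ for some real $y$. The set of available patterns determines whether $u$ gives a frame, and which formulas that frame accepts.

The availability of $s$ is the solvability of a system in $y$. Its matrix has polynomial size and small entries, and does not depend on $u$. Its right-hand side is affine in $u$ with small coefficients. By Lemma 9(2), applied to every $s$, there is a finite set $G$ of affine forms in $u$, with small coefficients, whose signs determine the set of available patterns.

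By Lemma 9(1), some small $u'$ gives every form in $G$ the same sign as $u$ does. Then $u'$ gives a frame that accepts the same formulas as before, so it is exact.

For the last claim, apply Lemma 9(1) to the system in $y$ that prescribes the pattern of an accepting witness. ∎

**Lemma 11.** *If $\vee$ does not break on $\mathcal B$, then $\mathrm{MC}(\mathcal B)$ is in NP/poly. If in addition $\mathcal B$ is rational, then it is also in $\Pi^{\mathrm P}_2$.*

*Proof.* For inputs of length $n$, take as advice the exact frame of Lemma 10. Rewrite the input as $P_n\theta$, guess a small $y$, and check that it witnesses acceptance. This is correct by Lemmas 5 and 10.

The check takes polynomial time, apart from finding the signs at $\kappa$ of integer polynomials whose degrees and bit-lengths are at most some $N$ polynomial in $n$. These signs can be found with further advice. Let $\mu$ list the values at $\kappa$ of the monomials of degree at most $N$; there are polynomially many. Each required sign is the sign at $\mu$ of an integer linear form with $N$-bit coefficients. By Lemma 9(1) with integer coefficients, some rational vector of polynomial size gives all such forms the same signs as $\mu$ does. Add this vector to the advice.

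Now let $\mathcal B$ be rational. We can test in polynomial time whether a string describes a lexicographic frame with rational coordinates, and acceptance by such a frame is an NP property. By Lemmas 5 and 10, $P_n\theta$ is true iff all such frames within a fixed polynomial size bound accept $\theta$. This is a $\Pi^{\mathrm P}_2$ condition. ∎

**Theorem 12.** *Let $\mathcal B$ be a semilinear template of finite signature, in any dimension.*

1. *If neither $\wedge$ nor $\vee$ breaks, then $\mathrm{MC}(\mathcal B)$ is in Logspace.*
2. *If only $\wedge$ breaks, then $\mathrm{MC}(\mathcal B)$ is NP-hard and in NP/poly.*
3. *If only $\vee$ breaks, then $\mathrm{MC}(\mathcal B)$ is co-NP-hard and in co-NP/poly.*
4. *If both break, then $\mathrm{MC}(\mathcal B)$ is Pspace-hard.*

*If $\mathcal B$ is rational, then the problem is also in $\Pi^{\mathrm P}_2$ in case 2, and in $\Sigma_2^{\mathrm P}$ in case 3.*

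*Proof.* Case 1 is Lemma 3, and the hardness claims are Lemma 2. The upper bounds in case 2 are Lemma 11. Those in case 3 follow by Lemma 1, since $\overline{\mathcal B}$ is again semilinear, and is rational when $\mathcal B$ is. ∎

## 5 The role of advice

### 5.1 Invariant languages

Call a semilinear language *invariant* if all translations $x\mapsto x+r$ are automorphisms of it, or if all scalings $x\mapsto rx$ with $r>0$ are. First-order reducts of $(\mathbb Q;<,x\mapsto x+1)$ give languages of the first kind. Those of $(\mathbb Q;+,<)$ give languages of the second kind.

**Lemma 13.** *If $\vee$ does not break on a rational invariant language $\mathcal B$, then $\mathrm{MC}(\mathcal B)$ is in NP.*

*Proof.* Call a sequence $u_1,\dots,u_n$ in a space *exact* if the frame with $V_i=\mathrm{span}(\mathbf 1,u_1,\dots,u_i)$ is exact. By Lemma 6, there are exact sequences of all lengths. Subsequences of exact sequences are exact, as one sees by adding dummy quantifiers.

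Exactness is expressed by a set of quantifier-free conditions on the $u_i$, one for each false $P_n\theta$ and each choice of real coefficients for the $y_i$. By Ramsey's theorem and compactness, some space therefore contains an infinite sequence $u_0,u_1,\dots$ with two properties. Its finite subsequences are exact. It is also *indiscernible*: any two subsequences of the same finite length satisfy the same linear inequalities.

Let $\pi$ be the real number with $u_0-\pi\mathbf 1\ll\mathbf 1$, or let $\pi=0$ if there is none. Then either $u_i-\pi\mathbf 1\ll\mathbf 1$ for all $i$, or $\mathbf 1\ll u_i-\pi\mathbf 1$ for all $i$. Real translations, or positive real scalings, are automorphisms of each $\mathcal B(V)$ and preserve the spans $V_i$. So they preserve exactness, and we may assume that $\pi\in\{0,1,-1\}$.

We now describe $u_1,\dots,u_n$ explicitly, for $n\geq2$. If the sequence is constant, then $u_i=\pi\mathbf 1+v$, where $v$ is zero or differs in magnitude from $\mathbf 1$.

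Otherwise the sequence is strictly monotone. Put $\delta_i=u_{i+1}-u_i$. Suppose that $\delta_0$ and $\delta_1$ have the same magnitude. By indiscernibility, so does $\delta_2$. Choose $r$ with $\delta_1-r\delta_0\ll\delta_0$. Comparing $(u_0,u_1,u_2)$ with $(u_0,u_1,u_3)$ gives $\delta_1+\delta_2-r\delta_0\ll\delta_0$. Hence $\delta_2\ll\delta_0$, a contradiction.

So either $\delta_0\ll\delta_1$, in which case put $w=u_0$, or $\delta_1\ll\delta_0$, in which case put $w=u_{n+1}$. Let $v=w-\pi\mathbf 1$ and $e_i=u_i-w$, so that
$$u_i=\pi\mathbf 1+v+e_i\qquad(1\le i\le n).$$
We have $e_1\ll\dots\ll e_n$ in the first case and $e_n\ll\dots\ll e_1$ in the second. Also $v\ne0$, since the sequence is not constant.

The pairs $(w,u_i)$ all satisfy the same inequalities. So the $e_i$ share one sign, and they all compare in magnitude in the same way with $\mathbf 1$, and likewise with $v$. As $e_1$ and $e_2$ differ in magnitude, no $e_i$ has the magnitude of $\mathbf 1$ or of $v$. Thus $\mathbf 1,|v|,|e_1|,\dots,|e_n|$ are separated. Their order and the signs of $v$ and the $e_i$ are fixed by finitely many bits that do not depend on $n$.

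In every case, then, we can write down $\mathbf 1,u_1,\dots,u_n$ in polynomial time as integer vectors in a lexicographically ordered $\mathbb R^m$, with $m\le n+2$. Put $y_i=\lambda_{i0}\mathbf 1+\sum_{1\le j\le i}\lambda_{ij}u_j$. Acceptance of $\theta$ is now the solvability of a Boolean combination of polynomially many integer linear inequalities in the $\lambda_{ij}$. This is in NP by Lemma 9(1). ∎

Invariance is preserved when the relations are complemented, so Lemmas 1–3 and 13 give the following.

**Theorem 14.** *Let $\mathcal B$ be a rational invariant language, for instance a first-order reduct of $(\mathbb Q;+,<)$ or of $(\mathbb Q;<,x\mapsto x+1)$. Then $\mathrm{MC}(\mathcal B)$ is in Logspace, NP-complete, co-NP-complete or Pspace-hard, according to the four cases of Theorem 12.*

The theory of $(\mathbb Q;<,x\mapsto x+1)$ is in Pspace [13]. So for its reducts the fourth case is Pspace-complete.

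### 5.2 Languages that need advice

We now build languages on which Universal's best move encodes the solutions to infinitely many search problems.

A *reader* $M$ is a deterministic, non-halting machine with finite control and $k-1$ stacks, each holding an infinite binary string. In one step it inspects the top bits, and on each stack pops, pushes or does nothing. Some control states are *flagged*. Initially the first stack holds the input and the others hold zeros.

An input is a real $x\in[0,1)$, identified with its binary expansion that does not end in $111\dots$. Let $S(x)$ be the set of times at which $M$ is in a flagged state on input $x$. Call $x$ *minimal* if $S(x)\subseteq S(b)$ for every input $b$.

We use the standard simulation of stacks by piecewise affine maps (see [12]). A configuration is a point $z\in[0,1)^k$, whose last coordinate is a rational number naming the state. Popping the bit $a$ is $z_j\mapsto2z_j-a$, and pushing it is $z_j\mapsto(z_j+a)/2$. So one step is a map $F$ on $[0,1)^k$ with a rational semilinear graph; let $F$ fix the points that name no state. Write $z^t(x)$ for the configuration at time $t$. Each of its coordinates equals $\alpha x+\beta$ for some rationals $\alpha\ge0$ and $\beta$, which may depend on $x$.

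Our variables range over single numbers, so a formula could try to combine coordinates from different runs. We guard against this with a redundant code. For $s\in\mathbb R$ and $z\in[0,1)^k$, let $\mathrm{code}(s,z)=(c_0,\dots,c_{2k})$, where
$$c_0=s,\qquad c_j=s+z_j+5j,\qquad c_{k+j}=s+2z_j+5(k+j)\qquad(1\le j\le k).$$
Put $H=5(2k+2)$ and $c^t(x)=\mathrm{code}(x+H(t+1),\,z^t(x))$. The rational semilinear language $\mathcal B_M$ has three relations:

- $I(x,c)$ holds if $x\notin[0,1)$, or $c=c^0(x)$.
- $N(c,c')$ holds if some entry of $c$ is $-1$, or $c=\mathrm{code}(s,z)$ and $c'=\mathrm{code}(s+H,F(z))$ for some $s,z$.
- $A(c)$ holds if some entry of $c$ is $-1$, or $c=\mathrm{code}(s,z)$ for some $s$ and some $z$ with a flagged state.

The sentence $\forall x\forall x'\exists c\,(I(x,c)\wedge I(x',c))$ shows that $\wedge$ breaks. The formula
$$\rho_t(x):=\exists c^0\dots\exists c^t\ \big(I(x,c^0)\wedge N(c^0,c^1)\wedge\dots\wedge N(c^{t-1},c^t)\wedge A(c^t)\big)$$
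holds for all $x\notin[0,1)$. For $x\in[0,1)$ it holds iff $t\in S(x)$.

Let $O(x)$ consist of $x$ and all entries of all the $c^t(x)$. Every member of $O(x)$ has the form $\alpha x+\beta$ with rationals $\alpha\geq1$ and $\beta$.

**Lemma 15.** *Let $\Pi$ be a set of inputs such that $\Pi\cup\{1\}$ is linearly independent over $\mathbb Q$. Then the sets $O(x)$, for $x\in\Pi$, are pairwise disjoint. If all entries of $c=\mathrm{code}(s,z)$ lie in their union, then $c=c^t(x)$ for some $t$ and some $x\in\Pi$.*

*Proof.* Disjointness is immediate from independence.

Call the interval $[5\sigma,5\sigma+3)$ *slot* $\sigma$. Inputs lie in slot 0, and $c^t_p(x)$ lies in slot $(2k+2)(t+1)+p$. The slots that occur thus form blocks of length $2k+1$, one for each $t$, together with slot 0. These are separated from one another by unused slots.

We have $c_p-c_0-5p\in[0,2)$ for each $p$. So if $c_0$ is in slot $\sigma$, then $c_p$ is in slot $\sigma+p$. The entries of $c$ therefore fill one block, in order. That is, $c_p=c_p^t(x_p)$ for a single $t$ and some $x_p\in\Pi$.

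For $1\le j\le k$, the number $c_0+c_{k+j}-2c_j=5(k-j)$ is rational. By independence, no input can occur exactly once among $x_0,x_j,x_{k+j}$. So these three are equal. ∎

**Lemma 16.** *If $M$ has uncountably many minimal inputs, then $\vee$ does not break on $\mathcal B_M$.*

*Proof.* Choose an infinite set $\Pi$ of minimal inputs as in Lemma 15. Let Universal always play some $\xi\in\Pi$ such that $O(\xi)$ contains no value played earlier. This is possible because the sets $O(\xi)$ are disjoint.

Suppose that $P_n(\theta_1\vee\theta_2)$ is true. Then some play against this strategy satisfies one of the disjuncts, say $\theta_1$. Write this play as $\xi_1,\eta_1,\dots,\xi_n,\eta_n$, and note that the $\xi_i$ are distinct. We show that $P_n\theta_1$ is true.

Given reals $b_1,\dots,b_n$, define $h:\mathbb R\to\mathbb R$ as follows. Put $h(\xi_i)=b_i$. If $b_i\in[0,1)$, put $h(c^t_p(\xi_i))=c_p^t(b_i)$ for all $t$ and $p$. Let $h$ be $-1$ everywhere else. This is well defined, since the sets $O(\xi_i)$ are disjoint and the listed members of each lie in different slots. We check that $h$ is an endomorphism of $\mathcal B_M$.

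Suppose $I(x,c)$. If $h(x)\notin[0,1)$, there is nothing to prove. Otherwise $x=\xi_i$ for some $i$ with $b_i\in[0,1)$. Then $c=c^0(\xi_i)$ and $h(c)=c^0(b_i)$, as required.

Suppose $N(c,c')$ or $A(c)$. If $h(c)$ has an entry $-1$, there is nothing to prove. Otherwise all entries of $c$ lie in $\bigcup_iO(\xi_i)$, so $c$ is a code. By Lemma 15, $c=c^t(\xi_i)$ for some $t$ and $i$. Then $b_i\in[0,1)$ and $h(c)=c^t(b_i)$. In the case of $N$, we get $c'=c^{t+1}(\xi_i)$ and $h(c')=c^{t+1}(b_i)$. In the case of $A$, we get $t\in S(\xi_i)\subseteq S(b_i)$ by minimality. Either way the relation is preserved.

Hence $\theta_1(b_1,h(\eta_1),\dots,b_n,h(\eta_n))$ holds. By Universal's choices, $\eta_j\notin O(\xi_i)$ whenever $i>j$. So $h(\eta_j)$ depends only on $b_1,\dots,b_j$, and we have a winning strategy for Existential in $P_n\theta_1$. ∎

**Theorem 17.**

1. *For every unary language $T$ in co-NP there is a first-order reduct $\mathcal B$ of $(\mathbb Q;+,<,1)$ such that only $\wedge$ breaks on $\mathcal B$, and $T$ reduces to $\mathrm{MC}(\mathcal B)$ in polynomial time. So NP/poly cannot be replaced by NP in Theorem 12 unless NE = co-NE.*
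2. *It is undecidable whether $\vee$ breaks on a first-order reduct of $(\mathbb Q;+,<,1)$, given by its defining formulas.*

*Proof.* (1) There are a polynomial $q$ and a polynomial-time test such that $1^n\notin T$ iff some word of length $q(n)$ passes the test for $n$.

Let $M$ work in stages $n=0,1,2,\dots$. In stage $n$ it discards one input bit, pops the next $q(n)$ bits, and tests them. It ends the stage with one step in a state that is flagged iff the test failed. It visits no flagged state at other times. We clock $M$ so that the duration of stage $n$ is polynomial in $n$ and independent of the input. The time $\tau(n)$ of the last step of stage $n$ is then polynomially bounded and computable from $1^n$ in polynomial time.

An input is minimal if, for every $n$ with $1^n\notin T$, its $n$th block passes the test. Because of the discarded bits, there are uncountably many such inputs. So $\vee$ does not break on $\mathcal B_M$, by Lemma 16. Moreover, $\forall x\,\rho_{\tau(n)}(x)$ is true iff $1^n\in T$.

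Finally, if all unary co-NP languages are in NP, then NE = co-NE by the usual padding argument [5].

(2) Given a Turing machine, let $M$ simulate it on the empty word without reading its own input. If the simulation halts, $M$ reads one input bit and then visits a flagged state exactly once. It does so at some time $t$ if the bit is 0, and at time $t+1$ if the bit is 1.

If the Turing machine never halts, all inputs are minimal and $\vee$ does not break. If it halts, then $\forall x\,(\rho_t(x)\vee\rho_{t+1}(x))$ shows that $\vee$ breaks. ∎

## 6 The non-linear case

Let $\mathbb F$ be an algebraically closed field, and let $X=\mathbb P^4(\mathbb F)\times\mathbb P^1(\mathbb F)$. An element of $X$ has a *polynomial part* $(\gamma_0:\gamma_1:\gamma_2:\gamma_3:\eta)$ and a *scalar part* $(a:a')$. We identify the polynomial $\sum_{i\le3}\gamma_iZ^i$ with $(\gamma_0:\gamma_1:\gamma_2:\gamma_3:1)$, and $a\in\mathbb F$ with $(a:1)$. Parts of these forms are called *finite*.

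The template $\mathcal C_{\mathbb F}$ has domain $X$ and the following relations. They refer to the polynomial part of $g$ and to the scalar parts of the other arguments.
$$\begin{aligned}
\mathrm{Add}(a,b,c)&:\ c\,a'b'=c'(ab'+a'b), &\qquad K_j(a)&:\ a=ja'\quad(j=0,1,-1),\\
\mathrm{Mul}(a,b,c)&:\ c\,a'b'=c'ab, & \mathrm{Ev}(g,a,c)&:\ c\,\eta\,a'^{\,3}=c'\textstyle\sum_{i\le3}\gamma_i\,a^ia'^{\,3-i}.
\end{aligned}$$
On finite inputs, these force $c$ to be $a+b$, $ab$ and $g(a)$, respectively. Let $t$ be a term built from scalar variables, $0$, $\pm1$, $+$, $\times$ and expressions $g(0),g(1)$. Quantifying one variable for each subterm gives an existential positive formula $[c=t]$. On finite inputs it holds iff $c$ is the value of $t$.

**Lemma 18.** *Every relation that is positively definable on $\mathcal C_{\mathbb F}$ is Zariski closed. The connective $\wedge$ breaks on $\mathcal C_{\mathbb F}$, and $\vee$ does not.*

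*Proof.* The basic relations are given by multihomogeneous equations, so they are closed. Closedness is preserved by $\wedge$ and $\vee$. It is preserved by $\forall$, which is an intersection of closed sets. It is preserved by $\exists$, because projection along a projective variety is a closed map.

The variety $X$ is irreducible, so it is not the union of two proper closed subsets. Hence $\forall x\,(\psi_1\vee\psi_2)$ is equivalent to $\forall x\,\psi_1\vee\forall x\,\psi_2$ at all values of the free variables. The same always holds for $\exists$. So every prefix distributes over $\vee$.

The sentence $\exists x\,(K_0(x)\wedge K_1(x))$ shows that $\wedge$ breaks. ∎

**Lemma 19.** *$\mathrm{MC}(\mathcal C_{\mathbb F})$ is Pspace-hard.*

*Proof.* We adapt Shen's version of Shamir's protocol [21]. The point to check is that Existential gains nothing by playing at infinity.

Take a quantified CNF $\Phi$ in variables $p_1,\dots,p_n$, listed in prefix order. We may assume that each variable occurs at most three times. Indeed, the occurrences of a variable can be replaced by innermost existential copies, tied to it by a cycle of implications. Let
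$$f=\prod_{C}\Big(1-\prod_{\ell\in C}(1-\ell)\Big),$$
where $C$ ranges over the clauses and $\neg p$ is read as $1-p$.

For a polynomial $h$ and an index $j$, let $h_0$ and $h_1$ result from setting $p_j$ to 0 and to 1. Define
$$\forall_jh=h_0h_1,\qquad\exists_jh=h_0+h_1-h_0h_1,\qquad L_jh=(1-p_j)h_0+p_jh_1 .$$
Start from $f$. For $j=n,\dots,1$, apply $L_1,\dots,L_n$ and then the operator for the quantifier of $p_j$. Number the resulting polynomials backwards, as $f_m=f,f_{m-1},\dots,f_0$, where $m=n(n+1)$. Each has degree at most 3 in each variable, and $f_0$ is the truth value of $\Phi$. For each $i$ there is an index $j(i)$ such that
$$f_{i-1}=\omega_i\big(f_i|_{p_{j(i)}=0},\ f_i|_{p_{j(i)}=1},\ p_{j(i)}\big),$$
where $\omega_i$ is one of three fixed terms.

Our sentence has the prefix $\exists v_0\,\exists g_1\forall r_1\exists v_1\dots\exists g_m\forall r_m\exists v_m$. Let $a^0=(0,\dots,0)$, and let $a^i$ be $a^{i-1}$ with entry $j(i)$ replaced by the variable $r_i$. After the prefix comes the conjunction of $K_1(v_0)$, of $[v_m=f(a^m)]$ and, for $1\le i\le m$, of
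$$(\mathrm A_i)\quad[v_{i-1}=\omega_i(g_i(0),g_i(1),a^{i-1}_{j(i)})],\qquad\qquad(\mathrm B_i)\quad\mathrm{Ev}(g_i,r_i,v_i).$$
This sentence can be written down in polynomial time.

The points with a finite scalar part are dense in $X$. So by Lemma 18, working outwards from the innermost quantifier, we may restrict Universal to such points without changing the truth value. Given finite $r_1,\dots,r_{i-1}$, let $t_i(Z)$ be $f_i$ evaluated at $a^{i-1}$ with entry $j(i)$ replaced by $Z$. Then $\deg t_i\le3$, and
$$\omega_i(t_i(0),t_i(1),a^{i-1}_{j(i)})=f_{i-1}(a^{i-1}),\qquad t_i(r_i)=f_i(a^i).$$

If $\Phi$ is true, Existential wins by playing $g_i=t_i$ and $v_i=f_i(a^i)$.

If $\Phi$ is false, Universal ensures after each round $i$ that some conjunct is already false or that $v_i\ne f_i(a^i)$ in $\mathbb P^1$. This holds for $i=0$. Suppose that $v_{i-1}\neq f_{i-1}(a^{i-1})$, and that Existential plays $g_i=(\gamma_0:\dots:\gamma_3:\eta)$.

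If $g_i=t_i$, then $(\mathrm A_i)$ is false. Otherwise the polynomial $\sum_l\gamma_lZ^l-\eta\,t_i(Z)$ is non-zero, whether or not $\eta=0$. Universal plays some $r_i\in\mathbb F$ that is not a root of it. Then $\mathrm{Ev}(g_i,r_i,t_i(r_i))$ is false. So either $(\mathrm B_i)$ is false or $v_i\ne f_i(a^i)$.

After round $m$, either an earlier conjunct is false or $[v_m=f(a^m)]$ is false. ∎

A structure on $\mathbb R$ is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. Here definitions may use parameters. We use the following dichotomy, which comes from the work of Marker, Peterzil and Pillay [17], Loveys and Peterzil [15], and Peterzil and Starchenko [19]; see also [8].

> In an o-minimal expansion of $(\mathbb R;+,<)$, either every definable set is semilinear, or a real closed field is definable on some interval.

**Theorem 20.** *Let $\mathcal R$ be an o-minimal expansion of $(\mathbb R;+,<)$. If $\mathcal R$ defines a set that is not semilinear, then it defines a template on which only $\wedge$ breaks and whose model-checking problem is Pspace-hard. So, unless Pspace $\subseteq$ NP/poly, statements 1–4 of Theorem 12 hold for all templates definable in $\mathcal R$ iff every set definable in $\mathcal R$ is semilinear.*

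*Proof.* By the dichotomy, $\mathcal R$ defines a real closed field. It therefore defines, on pairs, the algebraic closure $\mathbb F$ of that field. Represent each projective point by the tuple whose first non-zero coordinate is 1. This defines a copy of $\mathcal C_{\mathbb F}$ on a subset of $\mathbb R^{14}$. Now apply Lemmas 18 and 19. The remaining direction of the last claim is Theorem 12. ∎

## 7 Final remarks

The fourth case of Theorem 12 asserts only hardness. Completeness should not be expected there. On $(\mathbb Q;\,x+y=z,\,x<y)$, equality and the complements of both relations are positively definable, so the problem is the full theory of real addition [1]. We have not determined which complexities occur above Pspace.

Suppose that NE $\ne$ co-NE, and hence NP $\neq$ co-NP. Theorems 12 and 17 then give a rational semilinear language whose problem lies in $\Pi_2^{\mathrm P}$ but in neither NP nor co-NP. If also $\Pi^{\mathrm P}_2\ne$ Pspace, this problem belongs to none of the four classes of the finite tetrachotomy. For general semilinear languages, the tetrachotomy is then true only in its non-uniform form.

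Lemma 4 holds for every template. For finite templates its ultrafilter is a single play, and for semilinear ones it has a description of polynomial size. We do not know what happens for first-order reducts of $(\mathbb Z;+,<)$, where the ultrafilter also chooses residues modulo every integer. Nor do we know whether the template of Theorem 20 can be taken to have dimension one. For an early NP upper bound on positive logic that also rests on making the universal player's moves generic, see Kozen [14].

## References

1. L. Berman. The complexity of logical theories. *Theoret. Comput. Sci.* 11, 1980.
2. M. Bodirsky, M. Hermann and F. Richoux. Complexity of existential positive first-order logic. *J. Logic Comput.* 23, 2013.
3. M. Bodirsky, M. Kozik, F. Madelaine, B. Martin and M. Wrona. Model-checking positive equality free logic on a fixed structure (direttissima). arXiv:2408.13840, 2024.
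4. M. Bodirsky and M. Mamino. Constraint satisfaction problems over numeric domains. *Dagstuhl Follow-Ups* 7, 2017.
5. R. Book. Tally languages and complexity classes. *Inform. and Control* 26, 1974.
6. S. Buss. The Boolean formula value problem is in ALOGTIME. *STOC*, 1987.
7. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
8. P. Hieronymi and E. Walsberg. A tetrachotomy for expansions of the real ordered additive group. *Selecta Math.* 27, 2021.
9. P. Jonsson and J. Thapper. Constraint satisfaction and semilinear expansions of addition over the rationals and the reals. *J. Comput. System Sci.* 82, 2016.
10. P. Koiran. Computing over the reals with addition and order. *Theoret. Comput. Sci.* 133, 1994.
11. P. Koiran. A weak version of the Blum, Shub, and Smale model. *J. Comput. System Sci.* 54, 1997.
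12. P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.
13. M. Koubarakis. Complexity results for first-order theories of temporal constraints. *KR*, 1994.
14. D. Kozen. Positive first-order logic is NP-complete. *IBM J. Res. Develop.* 25, 1981.
15. J. Loveys and Y. Peterzil. Linear o-minimal structures. *Israel J. Math.* 81, 1993.
16. F. Madelaine and B. Martin. On the complexity of the model checking problem. *SIAM J. Comput.* 47, 2018.
17. D. Marker, Y. Peterzil and A. Pillay. Additive reducts of real closed fields. *J. Symbolic Logic* 57, 1992.
18. Yu. I. Merzlyakov. Positive formulae on free groups. *Algebra i Logika* 5, 1966.
19. Y. Peterzil and S. Starchenko. A trichotomy theorem for o-minimal structures. *Proc. London Math. Soc.* 77, 1998.
20. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
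21. A. Shamir. IP = PSPACE; and A. Shen. IP = PSPACE: simplified proof. Both in *J. ACM* 39, 1992.
22. D. Zhuk. $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. arXiv:2404.03844, 2024.
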